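# WHEN INTERESTS ALMOST COINCIDE: OPTIMAL AND ESSENTIAL PLAY IN INFINITELY REPEATED COORDINATION GAMES

Claude

*Autonomous unpublished manuscript*

Crawford and Haller showed that in a repeated coordination game, a strategy combination that is optimal in every subgame, among those respecting the game's symmetries, is a subgame-perfect equilibrium. Their theorem needs exact symmetry and exactly identical preferences. We strengthen it for infinite horizons. For any finite common-payoff stage game with at least two strict equilibria, and any discount factor in $(0,1)$, each connected component of the set of such combinations contains one that is *essential*: every game with sufficiently close stage payoffs and sufficiently accurate public monitoring has an exact equilibrium near it. If the players are patient enough, every such combination is essential. Neither genericity nor public randomization is assumed. Examples show that the first result fails with a finite horizon and that the second fails with impatient players.

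KEYWORDS: Coordination, attainable strategies, essential equilibrium, approximate symmetry, repeated games.

## 1. INTRODUCTION

PARTNERS WHO WANT THE SAME THING may still need time to find a way of getting it. Crawford and Haller (1990), hereafter CH, modeled this problem as a repeated game whose players have identical preferences but no common description of their symmetric actions and positions. Such players are confined to *attainable* strategy combinations, which treat symmetric objects alike until the history of play tells them apart. CH's Theorem 1 says that a combination that is optimal under this constraint in every subgame is a subgame-perfect equilibrium of the unconstrained game.

The theorem rests on exact equalities. A player who randomizes over two symmetric actions is willing to do so because they pay exactly the same. A player who takes his part in a jointly optimal search does so because his payoff is exactly his partner's. CH observed that their conclusion can fail once preferences differ. They also suggested, without proof, that the qualitative features of optimal play should be insensitive to departures from symmetry.

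Emmons, Oesterheld, Critch, Conitzer, and Russell (2022) extended the equilibrium property to local optima and to many players. They also showed that a symmetric optimum remains an *approximate* equilibrium when payoffs are perturbed. This leaves open whether the perturbed game has an *exact* equilibrium that resembles the optimum. In a finite game it need not. Generic regularity theorems do not settle the question, because symmetry is itself nongeneric.

This paper settles it for infinitely repeated coordination games. Following CH, we mean by a coordination game one with identical payoffs and at least two strict equilibria. We allow any number of players and any group of symmetries. A perturbation may change each player's stage payoffs separately, and may add noise to the public record of actions. Adapting a term of Wu and Jiang (1962), we call a strategy combination essential if every sufficiently small perturbation has an exact equilibrium close to it. An essential combination is subgame-perfect, but not conversely.

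We show that, for every discount factor $\delta\in(0,1)$, each connected component of the set of subgame-optimal attainable combinations contains an essential one. For $\delta$ near one, all of them are essential, and their first $T$ stages can be reproduced exactly under every perturbation smaller than a constant times $\delta^T$. That order of magnitude cannot in general be improved.

The proof restores the original incentives by small adjustments to continuation payoffs. The difficulty is to find equilibria that make these adjustments exactly. There is no public randomizing device, the discount factor may be low, and the feasible payoff vectors lie almost on a line. We construct a family of equilibria that overcomes these obstacles in every coordination game.

Section 2 illustrates the problem and Section 3 sets out the model. Section 4 states and proves the results, using a construction carried out in the Appendix. Section 5 gives examples that mark their limits, and Section 6 discusses earlier work.

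## 2. AN EXAMPLE

Row and Column receive the common stage payoffs

| | 1 | 2 | $d$ |
|---|---|---|---|
| $o$ | 3/4 | 3/4 | −1 |
| 1 | 1 | 0 | −1 |
| 2 | 0 | 1 | −1 |

They have no common names for actions 1 and 2. Their optimal attainable play begins with Row choosing $o$ and Column tossing a fair coin between 1 and 2. Column's choice then serves as a label, and they earn 1 in every later stage.

Now raise the payoff at $(o,1)$ by $\varepsilon>0$. Column is no longer willing to toss the coin. In the one-stage game, no equilibrium is even close to the original solution: near that solution Row strictly prefers $o$, and against $o$ Column strictly prefers 1.

A longer finite horizon does not remove the difficulty. After $(o,d)$ has been played in every stage but the last, the symmetry is unbroken and the remaining subgame is the one-stage game. Thus, with a finite horizon, no subgame-optimal attainable combination is a limit of subgame-perfect equilibria of these perturbed games.

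With an infinite horizon, the players could follow the original plan for $T$ stages and then switch to one of two equilibria, depending on Column's first action. If the payoffs of those equilibria differ by exactly $\varepsilon/\delta^T$, Column is again indifferent. The obvious candidates are sequences of stage-game equilibria, which pay $1$ or $3/4$ in each stage. But when $\delta<1/3$, the differences between the payoffs of such sequences form a Cantor set of measure zero, so almost every $\varepsilon$ is missed.

Our remedy is to begin the continuation with several rounds of mixed play, and to let the outcome determine which sequence follows. The continuation payoff then behaves like a weighted average of many points of a Cantor set, each with small weight. Such averages fill an interval. Two matters require care. The mixed rounds must themselves be in equilibrium, although the perturbation may destroy the mixed equilibria of the stage game. And once preferences differ, an adjustment meant for one player disturbs the incentives of the others.

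## 3. COORDINATION GAMES AND THEIR PERTURBATIONS

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$. Let $A=\prod_iA_i$, and let $X$ be the set of combinations of independent mixed actions. For $x\in X$ and $f:A\to\mathbb R$, write $x(a)=\prod_i x_i(a_i)$ and $f(x)=\sum_a x(a)f(a)$. The symbol $\|\cdot\|$ denotes the maximum norm.

All players have the stage payoff function $u$. The stage game is a *coordination game* if it has at least two strict equilibria, that is, action combinations at which each player's action is his unique best reply. Stages are numbered $0,1,\dots$, and each player maximizes the expectation of $\sum_t\delta^tu(a^t)$, with $0<\delta<1$. Actions are publicly observed, and there is no communication or public randomization.

A strategy combination $\sigma$ assigns a point $\sigma(h)\in X$ to each finite history $h$, whose length is denoted $|h|$. The set of strategy combinations has the product topology.

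A *symmetry* is a permutation $g$ of the disjoint union of the $A_i$ that maps each $A_i$ onto some $A_j$ and satisfies $u(ga)=u(a)$ for all $a$. Symmetries act in the natural way on $X$ and on histories. Fix a group $G$ of symmetries, representing the relabelings that the players' common language does not rule out.[^1] A combination $\sigma$ is *attainable* if $\sigma(gh)=g\sigma(h)$ for all $g\in G$ and all $h$. Let $G_h$ be the subgroup that fixes $h$. An attainable combination is *subgame-optimal* if, after every $h$, its continuation maximizes the common payoff among the combinations attainable for $G_h$. We denote the set of subgame-optimal attainable combinations by $\Sigma^*$.

[^1]: CH describe undistinguished actions by partitions, and do not specify in general how history refines them. We use the formulation by groups, in the tradition of Nash (1951) and Alós-Ferrer and Kuzmics (2013).

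This set has a simple description. For a subgroup $H$ of $G$, let $H_a$ be the subgroup of $H$ that fixes $a$, and let $X^H$ be the set of points of $X$ fixed by $H$. The set $X^H$ is a polytope containing the uniform combination. By the contraction principle, the equations

$$V(H)=\max_{x\in X^H}\ \sum_a x(a)\,[u(a)+\delta V(H_a)] \tag{1}$$

have a unique solution. It takes equal values on conjugate subgroups, so the expression in brackets is an $H$-invariant function of $a$. Let $M(H)$ be the set of maximizers in (1).

An attainable combination is specified by choosing a point of $X^{G_h}$ at one history $h$ in each orbit of $G$. By the usual dynamic programming argument, $V(G_h)$ is the optimal attainable payoff after $h$, and an attainable $\sigma$ belongs to $\Sigma^*$ exactly when $\sigma(h)\in M(G_h)$ for all $h$. Thus $\Sigma^*$ is a product of sets $M(G_h)$, one for each orbit. Each factor is compact and semialgebraic, and so has finitely many connected components. The components of $\Sigma^*$ are the products of components of the factors.

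An *$\varepsilon$-perturbation* is an infinitely repeated game with the same actions and discount factor, altered in two ways.

- Player $i$ has his own stage payoff function $u_i$, with $\|u_i-u\|\le\varepsilon$.
- When $a$ is played, a public signal $y\in A$ is drawn with probability $\pi(y|a)$, where $\pi(a|a)\ge1-\varepsilon$. Players observe only the signals and their own actions.

No symmetry is required of the $u_i$ or of $\pi$. Reading histories as sequences of signals, we can use the same strategy combinations in all of these games. A *perfect public equilibrium* (PPE) is a combination whose continuation after every history is a Nash equilibrium. It is enough to check deviations at a single history. When signals are always correct, a PPE is just a subgame-perfect equilibrium.

A combination $\sigma$ is *essential* if, for every neighborhood of $\sigma$, there is an $\varepsilon>0$ such that every $\varepsilon$-perturbation has a PPE in that neighborhood. The original game is an $\varepsilon$-perturbation of itself, and its set of subgame-perfect equilibria is closed. Hence every essential combination is subgame-perfect.

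## 4. OPTIMAL AND ESSENTIAL PLAY

THEOREM 1: *Consider an infinitely repeated coordination game, with any number of players and any group $G$ of symmetries.*

*(i) For every $\delta\in(0,1)$, each connected component of $\Sigma^*$ contains an essential combination. In particular, if all the sets $M(G_h)$ are finite, every member of $\Sigma^*$ is essential.*

*(ii) There is a $\bar\delta<1$ such that, for $\delta\in(\bar\delta,1)$, every member of $\Sigma^*$ is essential. More precisely, for each such $\delta$ there is a $c_1>0$ such that, for all $\sigma\in\Sigma^*$ and $T\ge1$, every $c_1\delta^T$-perturbation has a PPE that coincides with $\sigma$ at all histories of length less than $T$.*

*(iii) For every $\delta\in(0,1)$ there is a $c_2$ such that, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-perturbation has a PPE in which each player's payoff is within $c_2\varepsilon$ of $V(G)$.*

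REMARKS: The combination in (i) is chosen once and serves for all perturbations. The sets $M(G_h)$ are finite in Section 2's example and in CH's leading $2\times2$ example, so in those games every member of $\Sigma^*$ is essential at every $\delta$. The nearby equilibria depend on the perturbation, which is taken to be commonly known. Their early stages are attainable, but we do not claim that their distant continuations are.

The proof has two ingredients. The first is CH's argument, in the local form given for permutations of players by Emmons et al. (2022). We include its proof for completeness.

LEMMA 1: *Let $f:A\to\mathbb R$ be invariant under a subgroup $H$ of $G$. Every local maximizer $x$ of $f$ on $X^H$ is an equilibrium of the one-stage game with common payoff $f$.*

PROOF: Let $x'$ differ from $x$ only in player $i$'s mixed action, and let $\bar x\in X^H$ be the average of the points $gx'$, $g\in H$. Since $f$ is invariant and $x$ is fixed, the derivative $Df(x)$ is invariant. Since $f$ is linear in player $i$'s mixed action,

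$$f(x')-f(x)=Df(x)(x'-x)=Df(x)(\bar x-x)\le0.\qquad\textit{Q.E.D.}$$

Applied to (1), Lemma 1 gives CH's conclusion that every member of $\Sigma^*$ is subgame-perfect. The second ingredient makes no reference to symmetry.

THEOREM 2: *For every coordination game and every $\delta\in(0,1)$ there are $c,\rho>0$ with the following property. Let $T\ge1$ and $r:A^T\to[-\rho,\rho]$. Let $\sigma$ be any subgame-perfect equilibrium of the $T$-stage game with common payoff*

$$\sum_{t<T}\delta^tu(a^t)+\delta^Tr(a^0,\dots,a^{T-1}). \tag{2}$$

*Then every $c\delta^T$-perturbation of the infinitely repeated game has a PPE that coincides with $\sigma$ at all histories of length less than $T$.*

We first deduce Theorem 1 from these two results.

PROOF OF THEOREM 1: *Part (i).* A component of $\Sigma^*$ consists of the attainable $\sigma$ with $\sigma(h)\in Y(h)$ for all $h$, where $Y(h)$ is a component of $M(G_h)$ and $Y(gh)=gY(h)$. Only finitely many pairs $(G_h,Y(h))$ occur.

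Let $N(h)$ be the set of points of $X^{G_h}$ at distance at most $\zeta$ from $Y(h)$. Choose $\zeta>0$ so small that $N(h)\cap M(G_h)=Y(h)$ for all $h$. By compactness, there is a $\chi>0$ such that the maximand in (1) is at most $V(G_h)-\chi$ at the points of $N(h)$ whose distance from $Y(h)$ is exactly $\zeta$. Put $\bar V=\max_H|V(H)|$, and choose $k_0$ with $2\delta^{k_0}\bar V<\chi$.

For each $T$, define a $T$-stage combination $\sigma^T$ and its continuation payoffs $V^T$ backward, starting from $V^T=0$ at length $T$. At $h$, let $\sigma^T(h)$ maximize the expectation of

$$f_h(a)=u(a)+\delta V^T(h,a)$$

over $N(h)$ if $T-|h|\ge k_0$, and over $X^{G_h}$ otherwise. Let $V^T(h)$ be the maximum. Make the choice at one history in each orbit and extend it by symmetry. Then $\sigma^T$ is attainable and $f_h$ is $G_h$-invariant. Both constraint sets contain $Y(h)$, so induction gives

$$|V^T(h)-V(G_h)|\le\delta^{T-|h|}\bar V. \tag{3}$$

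The same bound applies to the difference between $f_h$ and the maximand in (1). When $T-|h|\ge k_0$, the distance from $\sigma^T(h)$ to $Y(h)$ is therefore less than $\zeta$. So in every case $\sigma^T(h)$ is a local maximizer of $f_h$ on $X^{G_h}$. By Lemma 1, $\sigma^T$ is subgame-perfect in the game (2) with $r=0$.

Along a subsequence, $\sigma^T$ converges at every history to an attainable $\sigma$. By (3), $\sigma(h)\in N(h)\cap M(G_h)=Y(h)$, so $\sigma$ lies in the given component. Any neighborhood of $\sigma$ contains, for some large $T$ in the subsequence, all combinations that coincide with $\sigma^T$ before stage $T$. Theorem 2 now shows that $\sigma$ is essential. If the sets $M(G_h)$ are finite, the components of $\Sigma^*$ are single points.

*Part (ii).* Add a constant to all payoffs so that $\max u=0$. Let $V_k(H)$ be the optimal attainable payoff for $H$ in the $k$-stage game, and put $B=|A|\,\|u\|$. It is attainable to randomize uniformly until an action combination with payoff zero occurs, and to repeat it thereafter. Hence

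$$-B\le V(H)\le V_k(H)\le0.$$

Call $H$ *solved* if $u(x)=0$ for some $x\in X^H$. In that case $V(H)=0$, and all subgroups of $H$ are solved. There is an $\ell>0$ such that $u\le-\ell$ on $X^H$ for every unsolved $H$. Choose $k_1$ and $\bar\delta<1$ so that $\ell\sum_{t<k_1}\delta^t>2B$ whenever $\delta>\bar\delta$, and fix such a $\delta$.

Consider subgame-optimal attainable play of the $k$-stage game, from a history with at least $k_1$ stages left. Suppose the group is still unsolved $k_1$ stages later with probability $P$. Then it is unsolved with probability at least $P$ in each intervening stage, so the continuation payoff is at most $-P\ell\sum_{t<k_1}\delta^t$. That payoff is at least $-B$, so $P\le1/2$.

The group is therefore unsolved after $k$ stages with probability at most $2^{-\lfloor k/k_1\rfloor}$. Following these $k$ stages by optimal attainable play of the infinite game shows that

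$$0\le V_k(H)-V(H)\le\delta^kB\,2^{-\lfloor k/k_1\rfloor}. \tag{4}$$

Fix $k$ so that the right side is at most $\delta^k\rho$.

Given $\sigma\in\Sigma^*$ and $T$, consider a game of $T+k$ stages. Let the players follow $\sigma$ for $T$ stages, producing a history $h$, and then follow a $k$-stage subgame-optimal attainable combination for $G_h$. Let the terminal payoff be

$$r=\delta^{-k}[V(G_h)-V_k(G_h)].$$

By (4), $|r|\le\rho$. This payoff does not affect incentives in the last $k$ stages, and it makes the continuation payoff after $h$ exactly $V(G_h)$. By Lemma 1, the combination is subgame-perfect. Theorem 2 gives (ii), with $c_1=c\delta^k$.

*Part (iii).* Given $0<\varepsilon\le c\delta$, take the largest $T$ with $\varepsilon\le c\delta^T$, and apply Theorem 2 to the combination $\sigma^T$ of part (i). The probability of an incorrect signal before stage $t$ is at most $t\varepsilon$. Each player's payoff from the first $T$ stages therefore differs from the unperturbed payoff of $\sigma^T$ by at most $\sum_t\delta^t(1+2t\|u\|)\varepsilon$. His payoff from later stages, and the error in (3), are bounded by constant multiples of $\delta^T$. Finally, $\delta^T<\varepsilon/(c\delta)$. *Q.E.D.*

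Theorem 2 depends on a family of continuation equilibria whose payoffs can be tuned one digit at a time. The next lemma, proved in the Appendix, provides it.

LEMMA 2: *For every coordination game and every $\delta\in(0,1)$ there are constants $\alpha\in(0,1)$ and $\gamma,K,\varepsilon_0>0$, and a finite set $J$, with the following property. Let $Z$ be the set of sequences $z=(z_0,z_1,\dots)$ with $z_k\in[-1,1]^J$, in the product topology. For every $\varepsilon$-perturbation with $\varepsilon\le\varepsilon_0$ there is a continuous map $\Psi:Z\to\mathbb R^n$ such that:*

*(a) If $z_k\in\{-1,1\}^J$ for all $k$, then $\Psi(z)$ is the payoff vector of a PPE.*

*(b) Each difference $\Psi_i-\Psi_1$ is at most $K\varepsilon$ in absolute value, and changes by at most $K\varepsilon\alpha^k$ when $z_k$ alone is changed.*

*(c) If $z_k=0$ and $|w|\le\gamma\alpha^k$, then $z_k$ can be replaced by an element of $\{-1,1\}^J$ so that the resulting change in $\Psi_1$ is within $\gamma\alpha^{k+1}/2$ of $w$.*

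PROOF OF THEOREM 2: Put $\rho=\gamma/2$ and $\varepsilon=c\delta^T$, where $c\le\min\{\varepsilon_0,1/4\}$ will be chosen below. The constants $C_1,C_2,C_3$ depend only on the stage game and $\delta$.

To each history $\omega\in A^T$ we shall assign a point $z^\omega\in Z$. The players will follow $\sigma$ for $T$ stages and then, after $\omega$, play a PPE with payoff vector $\Psi(z^\omega)$. For any assignment, write

$$\psi=\Psi_1(0),\qquad d_i(\omega)=\Psi_i(z^\omega)-\Psi_1(z^\omega).$$

We first find a system of equations that guarantees equilibrium, and then solve it.

Let $h$ have length $t<T$. Suppose player $i$ chooses $a_i$ at $h$ and $\sigma$ is otherwise followed. Let $U_i(h,a_i)$ be his expected payoff in the game (2) from stage $t$ on, discounted to stage 0. Let $U_i'(h,a_i)$ be the same quantity with the perturbed stage payoffs and monitoring, and with $r+d_i$ in place of $r$.

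The two plays can be coupled so that they agree until the first incorrect signal. That signal occurs before stage $\tau$ with probability at most $(\tau-t)\varepsilon$. Hence

$$|U_i'-U_i|\le\sum_{\tau\ge t}\delta^\tau[1+2(\tau-t)\|u\|]\varepsilon+\delta^T(2\rho T+K)\varepsilon\le C_1\varepsilon(\delta^t+T\delta^T). \tag{5}$$

Let $e_i(h,a_i)$ be $\delta^{-T}[U_i'(h,a_i)-U_i(h,a_i)]$ minus its mean under $\sigma_i(h)$. As an operator on functions on $A$, the matrix $\pi$ is within $2\varepsilon\le1/2$ of the identity, so it has an inverse of norm at most 2. We can therefore define $b_h:A\to\mathbb R$ by

$$\sum_y\pi(y|a)\,b_h(y)=\sum_ie_i(h,a_i)\quad\text{for all }a\in A.$$

For $\omega=(y^0,\dots,y^{T-1})$, let $\omega^t$ denote its first $t$ signals, and put

$$\Lambda(\omega)=\sum_{t<T}b_{\omega^t}(y^t).$$

By (5), and because $T^2\delta^T$ is bounded,

$$\|\Lambda\|\le C_2\varepsilon(\delta^{-T}+T^2)\le C_3c. \tag{6}$$

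The function $\Lambda$ depends on the assignment only through $d=(d_1,\dots,d_n)$. If two assignments give $d,\Lambda$ and $\tilde d,\tilde\Lambda$, the definitions imply

$$\|\Lambda-\tilde\Lambda\|\le4nT\,\|d-\tilde d\|. \tag{7}$$

Suppose that all coordinates of all the $z^\omega$ are $\pm1$, and that

$$F(\omega)\equiv\Psi_1(z^\omega)-\psi-r(\omega)+\Lambda(\omega)=0\quad\text{for all }\omega\in A^T. \tag{8}$$

Then $\Psi_i(z^\omega)=\psi+r(\omega)+d_i(\omega)-\Lambda(\omega)$. In the proposed combination, player $i$'s payoff from choosing $a_i$ at $h$ is thus

$$U_i'(h,a_i)+\delta^T\big(\psi-E[\Lambda\mid h,a_i]\big).$$

In the expectation, the terms of $\Lambda$ for stages before $t$ are fixed by $h$. The terms for stages after $t$ have mean zero. The term for stage $t$ has mean $e_i(h,a_i)$, because the other players' $e_j$ have mean zero. So the payoff equals $U_i(h,a_i)$ plus a quantity independent of $a_i$, and $\sigma_i(h)$ remains optimal. With Lemma 2(a), this shows that the combination is a PPE.

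It remains to solve (8). Since $T\delta^T$ is bounded, we can choose $c$, independently of $T$, so that

$$C_3c\le\gamma/2\qquad\text{and}\qquad4nKc\,T\delta^T\le\gamma\alpha/2.$$

Start with $z^\omega=0$ for all $\omega$. Then $\|F\|\le\gamma$ by (6).

Suppose that in every $z^\omega$ the coordinates at levels below $k$ are $\pm1$, that the rest are zero, and that $\|F\|\le\gamma\alpha^k$. For all $\omega$ simultaneously, choose $z^\omega_k$ by Lemma 2(c) with $w=-F(\omega)$. If $\Lambda$ stayed fixed, this would leave $\|F\|\le\gamma\alpha^{k+1}/2$. By Lemma 2(b) and (7), $\Lambda$ changes by at most $4nTK\varepsilon\alpha^k\le\gamma\alpha^{k+1}/2$. Hence the new assignment has $\|F\|\le\gamma\alpha^{k+1}$.

These assignments converge to one whose coordinates are all $\pm1$. By continuity, it satisfies (8). *Q.E.D.*

The last induction also solves the single equation $\Psi_1(z)=\psi+w$ for any $|w|\le\gamma$. So the subgame-perfect equilibrium payoffs of an infinitely repeated coordination game contain a nondegenerate interval at every $\delta\in(0,1)$, without public randomization.

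## 5. ADDITIONAL EXAMPLES

Section 2 showed that part (i) of Theorem 1 needs an infinite horizon. The examples here show that part (ii) needs patience, that its rate is sharp, and that the assumption of two strict equilibria cannot simply be omitted.

The first example has the common stage payoffs

| | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| 1 | $b$ | 2 | −5 | −5 | −5 |
| 2 | $b$ | −5 | 2 | −5 | −5 |
| 3 | 0 | −5 | −5 | 3 | −5 |
| 4 | 0 | −5 | −5 | −5 | 3 |

Here $\delta$ is small and $b=\delta/(1-\delta)$. The group $G$ is generated by the exchange of actions 1 and 2 for both players and the exchange of actions 3 and 4 for both players.

For small $\delta$, optimal attainable play begins with column 0, since the other symmetric pairs of columns pay at most $-1$ against an attainable mixture of rows. After row 1 or 2, it is optimal to earn 2 forever. After row 3 or 4, it is optimal to earn 3 forever. Either way the total is $3\delta/(1-\delta)$. Hence $\Sigma^*$ contains a combination $\sigma$ in which Row begins by randomizing uniformly over all four rows. We claim that $\sigma$ is not essential.

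Replace $b$ by $b+\varepsilon$, where $\varepsilon=\delta^{k+1}/2$ and $k\ge0$ is an arbitrary integer. In any subgame-perfect equilibrium of the perturbed game, first-stage play is an equilibrium of a common-payoff game that differs by $O(\delta)$, uniformly in $k$, from the displayed game with $b=0$.

In the game with $b=0$, Column can guarantee zero. At an equilibrium with positive payoff, each column used must be matched by Row with probability greater than $1/2$, so only one column is used. The equilibrium payoffs are therefore among $0$, $2$, and $3$, and the last two arise only at strict equilibria.

By upper hemicontinuity, for small $\delta$ every subgame-perfect payoff $v$ of the perturbed game is within $1/10$ of $0$, $2$, or $3$. In the last two cases first-stage play is exactly a strict equilibrium, so $v=2+\delta\hat v$ or $v=3+\delta\hat v$ for some subgame-perfect payoff $\hat v$.

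Let $E$ be the set of numbers $v-v'-1/(1-\delta)$, where $v$ and $v'$ are subgame-perfect payoffs. For small $\delta$, each element of $E$ is within $1/4$ of an integer, so $1/2\notin E$. An element $e\in(0,1/4]$ must come from $v$ near 3 and $v'$ near 2. Then

$$e=\delta\left(\hat v-\hat v'-\frac1{1-\delta}\right),$$

so $e/\delta\in E$. By induction, $\delta^k/2\notin E$.

In an equilibrium near $\sigma$, however, Column strictly prefers column 0 in the first stage, and Row is indifferent between rows 1 and 3. This requires $b+\varepsilon+\delta v'=\delta v$ for two subgame-perfect payoffs $v$ and $v'$, which says that $\delta^k/2\in E$. The contradiction holds for arbitrarily small $\varepsilon$, and proves the claim.

The second example is CH's game, whose payoff matrix is the $2\times2$ identity, with all of its symmetries. One member of $\Sigma^*$ randomizes uniformly until the players first coordinate, and repeats that action combination thereafter. Raise the payoff at $(1,1)$ to $1+\varepsilon$, with $\varepsilon\le1$, and suppose an equilibrium coincides with this combination for $T$ stages.

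During those stages, Row earns at least $\varepsilon/2$ more by starting with his first action than with his second. Later payoffs can offset at most $2\delta^T/(1-\delta)$. Hence $\varepsilon\le4\delta^T/(1-\delta)$. The order $\delta^T$ in Theorem 1(ii) and Theorem 2 is therefore the best possible.

Finally, let each of two players have two actions, let $u\equiv0$, and let $G$ contain all symmetries. This game has no strict equilibrium, and attainable play begins with uniform randomization. If each player is paid $\varepsilon$ whenever he chooses his own first action, he does so in every equilibrium. Thus no attainable combination is essential, at any discount factor.

## 6. RELATED WORK

The closest results are CH's Theorem 1 and its descendants. Emmons et al. (2022) proved that local optima among player-symmetric combinations are Nash equilibria, and are approximate equilibria of nearby games. Treutlein, Dennis, Oesterheld, and Foerster (2021) proved an equilibrium theorem for optimal symmetric profiles in label-free coordination games. Tewolde, Zhang, Oesterheld, Sandholm, and Conitzer (2025) studied equilibria that respect general symmetries, and left approximate symmetry for future work. Theorem 1 differs from these results in producing exact equilibria of games that need have neither symmetry nor common payoffs.

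Bhaskar (2000) and Kuzmics, Palfrey, and Rogers (2014) studied attainable equilibria with conflicting interests in particular classes of exactly symmetric repeated games. They allow large conflicts, which our results do not cover. Nor do we treat private monitoring or unequal discount factors.

Other robustness theorems rely on genericity or on unconstrained optimality. Harsanyi (1973), Doraszelski and Escobar (2010), and Swenson, Murray, and Kar (2020) established generic regularity for, respectively, finite games, Markov equilibria of stochastic games, and potential games. We apply the last result to auxiliary games and impose no regularity on the stage game itself. Carbonell-Nicolau and McLean (2014) showed that the maximizers of a potential contain a strategically stable set. Optimal attainable combinations are not such maximizers when the symmetry constraint binds.

Several ideas in the proof have familiar sources. The correction $\Lambda$ is a sum of terms that each act on one player's incentives, as in d'Aspremont and Gérard-Varet (1979). It is delivered through continuation payoffs, as in Fudenberg, Levine, and Maskin (1994). Fudenberg and Maskin (1991) replaced public randomization by deterministic sequences when players are patient, and Berg and Schoenmakers (2017) used mixed strategies to construct continua of equilibrium payoffs. That a sum of enough Cantor sets can contain an interval is well known; see Cabrelli, Hare, and Molter (1997). Lemma A1 below is a version of the mountain-pass argument of Ambrosetti and Rabinowitz (1973). What Lemma 2 adds is a construction that works in every coordination game, at every discount factor in $(0,1)$, and uniformly over small perturbations.

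## APPENDIX

This Appendix proves Lemma 2. Fix two strict equilibria $a^\circ$ and $b^\circ$ of the stage game. Subtract $u(a^\circ)$ from $u$ and $u_i(a^\circ)$ from each $u_i$. This at most doubles $\varepsilon$, and shifts the differences between players' repeated-game payoffs by at most $2\varepsilon/(1-\delta)$. It therefore affects only the constants in Lemma 2, and we may assume that $u(a^\circ)=u_i(a^\circ)=0$ for all $i$.

LEMMA A1: *There is an $\eta>0$ such that every one-stage game with common payoff $f$, $\|f-u\|\le\eta$, has an equilibrium $x$ that is not strict and satisfies $u(x)\le-8\eta$.*

PROOF: A strict equilibrium of a common-payoff game is a strict local maximizer of the payoff on $X$. Choose a closed ball $N$ in $X$ around $a^\circ$, not containing $b^\circ$, on which each $a_i^\circ$ is the unique best reply and on which $u<0$ except at $a^\circ$. Choose $\eta$ so small that $u\le-10\eta$ on the boundary of $N$, and that for every $f$ within $\eta$ of $u$, the best-reply property on $N$ persists and $b^\circ$ remains strict. Boundaries are taken relative to $X$.

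Consider the dynamics of Brown and von Neumann (1950) on $X$:

$$\dot x_i(a_i)=k_i(a_i)-x_i(a_i)\sum_{a_i'}k_i(a_i'),\qquad k_i(a_i)=\max\{0,\,f(a_i,x_{-i})-f(x)\}.$$

Along a trajectory, $df/dt=\sum_i\sum_{a_i}k_i(a_i)^2$. Thus the rest points are the equilibria, and $f$ increases strictly elsewhere. A strict equilibrium is an isolated rest point and a strict local maximizer. It is therefore asymptotically stable and has an open basin of attraction.

Let $\mathcal B$ be the basin of $a^\circ$. Its boundary is compact and forward invariant. It is nonempty because $X$ is connected and $b^\circ\notin\mathcal B$. Let $x$ maximize $f$ on this boundary. Then $f$ cannot increase along the trajectory from $x$, so $x$ is an equilibrium. It is not strict, because the basin of a strict equilibrium is open and either equals $\mathcal B$ or is disjoint from it.

The only equilibrium in $N$ is $a^\circ$, so $x\notin N$. Trajectories from points of $\mathcal B$ near $x$ must therefore cross the boundary of $N$, where $f\le-9\eta$. Hence $f(x)\le-9\eta$ and $u(x)\le-8\eta$. *Q.E.D.*

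A finite game is *regular* if all its equilibria are regular in the sense of Harsanyi (1973). We use the following standard facts; see van Damme (1987, Chapter 2). The regular games form an open set in the space $(\mathbb R^A)^n$ of all games. Near a regular game, the equilibria are given by finitely many distinct smooth functions of the payoffs, each with constant support. A pure regular equilibrium is strict.

Swenson, Murray, and Kar (2020, Theorem 1) proved that the set of $f\in\mathbb R^A$ for which the common-payoff game is not regular has Lebesgue measure zero. This set is semialgebraic, so it lies in the zero set of a nonzero polynomial $R$.

Given nonnegative integers $L(a)$, $a\in A$, with maximum $\bar L$, and an integer $q\ge\bar L+2$, put $\alpha=\delta^q$ and

$$Q=\{v\in\mathbb R^A:\ -(\|u\|+2\eta)\,\delta^{L(a)}\le v(a)\le-\eta\,\delta^{L(a)+1}\ \text{ for all }a\},$$

$$\Omega=\{\lambda v:\ v\in Q,\ \alpha\le\lambda\le\alpha\delta^{-\bar L-1}\}.$$

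Both sets are compact and convex.

LEMMA A2: *The integers $L(a)$ and $q$ can be chosen so that $\alpha\le1/2$, $\|w\|\le\eta$ for all $w\in\Omega$, and the following holds. On some open neighborhood $\mathcal U$ of $\{(u+w,\dots,u+w):w\in\Omega\}$ in $(\mathbb R^A)^n$, there is a smooth selection $x(f)$ of regular equilibria, with bounded derivative, such that $u(x(f))\le-3\eta$. Moreover, there are a number $p>0$ and two action combinations, independent of $f$, each of which has probability at least $2p$ under $x(f)$.*

PROOF: Let $R_0$ be the nonzero homogeneous part of lowest degree, say $d$, of the polynomial $v\mapsto R(u+v)$. Choose positive integer weights $\nu(a)$ that give the monomials of $R_0$ distinct weighted degrees, and let $L(a)=l\nu(a)$ for an integer $l$.

On $Q$, a monomial of weighted degree $e$ has absolute value between two positive multiples of $\delta^{le}$, and the multiples do not depend on $l$. For large $l$, the monomial of least weighted degree dominates the sum of the others, so $R_0$ has no zero on $Q$. Fix such an $l$.

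Uniformly on $Q$, we have $R(u+\lambda v)=\lambda^d[R_0(v)+O(\lambda)]$. For large $q$, therefore, all the common-payoff games $u+w$ with $w\in\Omega$ are regular. For large $q$ we also have $\alpha\le1/2$ and $\|w\|\le\eta$ on $\Omega$. Fix such a $q$.

These games form a compact convex set, which has an open convex neighborhood consisting of regular games. Over that neighborhood the equilibrium graph is a finite covering. Because the neighborhood is convex, the covering splits into graphs of smooth functions, each with constant support. Fix $w_0\in\Omega$, and let $x(\cdot)$ be the function passing through the equilibrium of $u+w_0$ given by Lemma A1. That equilibrium is regular and not strict, so its support contains at least two action combinations.

Write $x^w$ for the selected equilibrium of $u+w$. Players are indifferent on their supports, so the gradient of $w\mapsto(u+w)(x^w)$ is the probability vector $(x^w(a))_{a\in A}$. This function thus varies by at most $2\eta$ on $\Omega$. Consequently

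$$u(x^w)\le u(x^{w_0})+4\eta\le-4\eta.$$

The remaining assertions follow by compactness, after shrinking the neighborhood. *Q.E.D.*

PROOF OF LEMMA 2: Throughout, $\varepsilon$ is taken sufficiently small. The constants implicit in $O(\cdot)$ depend only on the stage game, $\delta$, and choices made independently of the perturbation. In particular, they do not depend on $z$ or on the level $k$.

Write $(\pi v)(a)=\sum_y\pi(y|a)v(y)$. For $\Delta\in(\mathbb R^A)^n$, put

$$\operatorname{osc}\Delta=\max_i\ \max_{a,a'}\,[\Delta_i(a)-\Delta_i(a')].$$

*Step 1: One block of play.* Let $D$ be the set of $v=(v_1,\dots,v_n)$ with $v_i\in Q$ and $\|v_i-v_j\|\le4\varepsilon$ for all $i,j$. It is compact and convex. It is also a product over $a\in A$ of sets of vectors $v(a)\in\mathbb R^n$.

Given $v\in D$, a *state* $s\in A$, and $\xi\in[\delta,1]$, define

$$\mu=\xi\delta^{L(s)},\qquad\lambda=\alpha/\mu,\qquad f_i=u_i+\lambda\pi v_i,\qquad x_s=x(f),$$

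$$\Phi_\xi(v)_i(s)=\mu f_i(x_s). \tag{A1}$$

Here $\lambda\le1$ and $\lambda v_i\in\Omega$. Each $f_i$ is within $O(\varepsilon)$ of $u+\lambda v_1$, so $f\in\mathcal U$ and (A1) is well defined.

Since $|f_i(x_s)-u(x_s)|\le\varepsilon+\eta\le2\eta$, we have $-\|u\|-2\eta\le f_i(x_s)\le-\eta$. Thus $\Phi_\xi(v)_i\in Q$. Also,

$$\|\Phi_\xi(v)_i-\Phi_\xi(v)_j\|\le2\varepsilon+4\alpha\varepsilon\le4\varepsilon.$$

Hence $\Phi_\xi$ maps $D$ into itself.

For $\xi\in\{\delta,1\}$, formula (A1) describes a block of $q$ stages, numbered from 0, that begins in state $s$. The players choose $a^\circ$ in every stage but one, in which they play $x_s$. The exceptional stage is $L(s)$ if $\xi=1$, and $L(s)+1$ if $\xi=\delta$. Its signal becomes the state of the next block, and all other signals are ignored.

Suppose $v(y)$ is the continuation payoff vector at the start of the next block in state $y$. Then $f$ is the game faced in the exceptional stage, and $\Phi_\xi(v)(s)$ is the payoff vector at the start of the current block. No player gains by deviating in the exceptional stage, because $x_s$ is an equilibrium of $f$. No player gains in any other stage, because $a^\circ$ remains a strict equilibrium of the perturbed stage game and the signal is ignored.

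*Step 2: Derivatives of the block map.* Let $dx$ be the derivative of $x(f)$ in a direction $\Delta$. Adding constants to the players' payoffs leaves $x(f)$ unchanged, so $dx=O(\operatorname{osc}\Delta)$. The support is constant and player $j$ is indifferent on it, so $f_j(dx_j,x_{-j})=0$. The derivative of $f_i(x(f))$ is therefore

$$\Delta_i(x)+\sum_j(f_i-f_j)(dx_j,x_{-j}).$$

At the games in (A1), $\|f_i-f_j\|\le6\varepsilon$, so this equals $\Delta_i(x)+O(\varepsilon)\operatorname{osc}\Delta$.

Let $P_s(y)=\sum_ax_s(a)\pi(y|a)$ be the probability of moving from state $s$ to state $y$. Differentiating (A1), and using $\mu\lambda=\alpha$ and $\partial\lambda/\partial\xi=-\lambda/\xi$, gives

$$[D\Phi_\xi(v)\Delta]_i(s)=\alpha\Big[\sum_yP_s(y)\Delta_i(y)+O(\varepsilon)\operatorname{osc}\Delta\Big], \tag{A2}$$

$$\frac{\partial\Phi_\xi(v)_i(s)}{\partial\xi}=\delta^{L(s)}\big[f_i(x_s)-\lambda(\pi v_i)(x_s)\big]+O(\varepsilon)=\delta^{L(s)}u(x_s)+O(\varepsilon). \tag{A3}$$

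By (A2) and $\alpha\le1/2$, each $\Phi_\xi$ is a contraction of $D$ with modulus at most $3/4$.

By Lemma A2, two fixed states each have probability at least $p$ under every $P_s$. It follows that $P_s(y)\le1-p$ for all $s$ and $y$. It also follows, as in Doeblin's argument for Markov chains, that averages of $\Delta_i$ under two different $P_s$ differ by at most $(1-p)\operatorname{osc}\Delta$. Hence

$$\operatorname{osc}\,[D\Phi_\xi(v)\Delta]\le\alpha(1-p/2)\operatorname{osc}\Delta. \tag{A4}$$

*Step 3: Definition of $\Psi$.* Put $\beta=3\eta\delta^{\bar L}$. Choose $m\ge1$ with

$$(1-p)^m\|u\|\le\alpha\beta/16, \tag{A5}$$

and let $J=A^m$.

Play consists of blocks $0,1,\dots$, starting in an arbitrary fixed state. The first $m$ blocks use $\xi=1$ and generate a list $j\in J$ of states. Thereafter, block $m+k$ uses

$$\xi_{k,j}=\frac{1+\delta}{2}-\frac{1-\delta}{2}\,z_{k,j}.$$

For every $z\in Z$ and $j\in J$, contraction gives a unique sequence $v^{0,j},v^{1,j},\dots$ in $D$ with

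$$v^{k,j}=\Phi_{\xi_{k,j}}(v^{k+1,j}).$$

Each term is a uniform limit of finite compositions, so it is continuous in $z$.

The payoff vector at the start of block $m$ after the list $j$ is defined to be $v^{0,j}$, evaluated at the last state of $j$. Payoffs in the first $m$ blocks are then defined backward using $\Phi_1$. This is legitimate because $D$ is a product over states. Let $\Psi(z)$ be the resulting vector at the start of block 0.

If all coordinates of $z$ are $\pm1$, then every $\xi_{k,j}$ is $\delta$ or 1, and Step 1 describes a strategy combination. The vectors just defined are bounded and satisfy its payoff recursion, so they are its continuation payoffs. No deviation at a single history is profitable. This proves (a). The definition of $D$ gives $|\Psi_i-\Psi_1|\le4\varepsilon$.

*Step 4: The effect of level $k$.* The vector $v^{k+1,j}$ does not depend on $z_k$. So $\Psi$ depends on $z_k$ through finitely many smooth maps, and the chain rule applies.

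For $l\le k$, put $\Delta^l=\partial v^{l,j}/\partial\xi_{k,j}$. Then $\Delta^k$ is given by (A3), and (A4) yields

$$\operatorname{osc}\Delta^l=O\big([\alpha(1-p/2)]^{k-l}\big).$$

By (A2), $\Delta^{l-1}$ equals $\alpha$ times an average of $\Delta^l$, with weights common to all players, plus an error $O(\varepsilon)\,\alpha\operatorname{osc}\Delta^l$. When this recursion is unrolled, the errors contribute to $\Delta^0$ a total of

$$\sum_{l=1}^kO(\varepsilon)\,\alpha^l\operatorname{osc}\Delta^l=O(\varepsilon)\,\alpha^k\sum_{l=1}^k(1-p/2)^{k-l}=O(\varepsilon)\,\alpha^k.$$

Each of the first $m$ blocks adds a further error $O(\varepsilon)\alpha^k$, again by (A2). Writing $\kappa=(1-\delta)\alpha^m/2$, we obtain

$$\frac{\partial\Psi_i}{\partial z_{k,j}}=\kappa\alpha^k\,[\theta_j\beta_{k,j}+O(\varepsilon)]. \tag{A6}$$

Here $\theta_j$ is the probability of the list $j$, and $\beta_{k,j}$ is an average of the numbers $-\delta^{L(s)}u(x_s)$ in block $m+k$. Both may depend on $z$, but neither depends on $i$. They satisfy

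$$\sum_j\theta_j=1,\qquad0\le\theta_j\le(1-p)^m,\qquad\beta\le\beta_{k,j}\le\|u\|.$$

Subtracting (A6) for player 1 from (A6) for player $i$ completes the proof of (b).

To prove (c), put $\gamma=\kappa\beta/2$. By (A6), moving $z_k$ from $0$ to $(1,\dots,1)$ raises $\Psi_1$ by at least $\gamma\alpha^k$. Moving it from $0$ to $(-1,\dots,-1)$ lowers $\Psi_1$ by at least $\gamma\alpha^k$. Pass from the second of these vertices to the first by changing one coordinate at a time. By (A5) and (A6), each change alters $\Psi_1$ by at most

$$2\kappa\alpha^k\,[\alpha\beta/16+O(\varepsilon)]\le\gamma\alpha^{k+1}/2.$$

For any target in $[-\gamma\alpha^k,\gamma\alpha^k]$, some vertex along the way therefore changes $\Psi_1$, relative to $z_k=0$, by an amount within $\gamma\alpha^{k+1}/2$ of that target. *Q.E.D.*
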